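# Few Targets Matter: Exact and Approximate Payoff Design in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Stackelberg security games in which the defender allocates resources and also changes the attacker's payoffs within a weighted $L^1$ budget. Let $N$ be the input length and $\kappa$ the ratio of the largest weight to the smallest. We give (i) a $(1-\eta)$-approximation of the defender's utility, measured from her worst payoff, for every budget, in time $2^{O(\kappa)}\mathrm{poly}(N)+\mathrm{poly}(N,1/\eta)$; (ii) an exact algorithm in time $2^{O(\kappa)}\mathrm{poly}(N)$ when the budget is at most the cost of cancelling any one penalty; (iii) for arbitrary weights, a $\mathrm{poly}(N,1/\eta)$-time algorithm that attains the optimal utility while spending at most $1+\eta$ times the budget. The outputs of (i) and (ii) are real algebraic numbers. The earlier polynomial-time result, by Shi et al., was an additive approximation for equal weights and limited budget. We also prove that the factor $2^{O(\kappa)}$ is optimal under the Exponential Time Hypothesis, and that exact optimization with equal weights is NP-hard once the budget may exceed the threshold in (ii) by any fixed factor.

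## 1 Introduction

Security games model the allocation of scarce patrols and inspections against a strategic attacker [Kiekintveld et al., 2009]. A defender can often influence the attacker's incentives too, for example by raising a fine or by making an asset less valuable. Shi et al. [2018] formalized this as the joint choice of coverage probabilities and of changes to the attacker's rewards and penalties.

Their central case is a weighted $L^1$ budget, which leads to a non-convex program. For general instances they give a mixed integer linear program (MILP), with no polynomial time bound. For equal weights and a budget no larger than the magnitude of any attacker payoff, they give an additive approximation scheme. It takes $O(n^3\log n\cdot\lceil B/\rho\rceil)$ operations for $n$ targets, budget $B$ and step size $\rho$. They prove no hardness result.

We remove the budget restriction, allow unequal weights, and solve their special case exactly. Below, $N$ is the input length, $\kappa$ is the ratio of the largest weight to the smallest, and approximation ratios are measured from the defender's worst payoff.

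**Arbitrary budget.** Our main result is a $(1-\eta)$-approximation in time $2^{O(\kappa)}\mathrm{poly}(N)+\mathrm{poly}(N,1/\eta)$ that respects all constraints exactly (Theorem 3). This is a *fully polynomial time approximation scheme* (FPTAS) whenever $\kappa=O(\log N)$.

**Limited budget.** If the budget is at most the cost of cancelling any one penalty, we find an *exact optimum* in time $2^{O(\kappa)}\mathrm{poly}(N)$ (Theorem 2). In the special case of Shi et al., the algorithm solves $O(n^2)$ programs with a constant number of variables each.

**Arbitrary weights.** In time $\mathrm{poly}(N,1/\eta)$ we attain at least the optimal utility for budget $B$ while spending at most $(1+\eta)B$ (Theorem 4).

**Lower bounds.** With unrestricted weights and no overspending, every constant-factor approximation is NP-hard, even for a limited budget. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $2^{o(\kappa)}\mathrm{poly}(N)$ (Theorem 5). With equal weights, exact optimization is NP-hard when the budget may exceed the limited-budget threshold by any fixed factor (Theorem 6).

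Theorems 2 and 3 rest on a structural result (Theorem 1). Given the attacked target and one of $O(n)$ intervals for the attacker's utility, it lists a small set of targets outside which no payoff needs to change. These two algorithms use an algebraic subroutine and may output real algebraic numbers. Our results are worst-case bounds, and we make no claim about practical speed.

## 2 Preliminaries and Related Work

We use the model of Shi et al. [2018]. There is a set $T$ of $n\ge2$ targets, and the defender has $r$ resources. She picks a coverage $c\in[0,1]^T$ with $\sum_jc_j\le r$. An attack on $j$ gives her $P^d_j+c_j(R^d_j-P^d_j)$, where $R^d_j\ge0\ge P^d_j$. The attacker has reward $R_j\ge0$ and penalty $P_j\le0$, with $D_j=R_j-P_j>0$. His utility before any manipulation is $u_j(c_j)=R_j-c_jD_j$.

The defender may replace these payoffs by $\bar R_j\ge0\ge\bar P_j$ subject to
$$\sum_j\big(\mu_j|\bar R_j-R_j|+\theta_j|\bar P_j-P_j|\big)\le B .$$
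The attacker then maximizes $U_j=(1-c_j)\bar R_j+c_j\bar P_j$ over $j$, and ties go to the defender. Note that $U_j$ is non-increasing in $c_j$.

All data are rational and all weights are positive. We scale the weights and $B$ so that the smallest weight is $1$ and the largest is $\kappa$. The budget is *limited* if $B\le\theta_j|P_j|$ for every $j$. Let $\mathrm{OPT}$ be the optimal defender utility and let $p=\min_jP^d_j$. A strategy with defender utility $V$ is an *$\alpha$-approximation* if $V-p\ge\alpha(\mathrm{OPT}-p)$. We take $1/\eta$ to be an integer greater than $1$.

The closest work is Shi et al. [2018]. Their Theorem 3 shows that two targets suffice when all weights are $1$ and $B\le\min_j\{R_j,|P_j|\}$. The proof moves budget to the attacked target, and the first step of our Theorem 1 extends that exchange. Our further steps exchange coverage as well, and so determine *which* targets may need to change. Their MILP analysis rounds a solution by lowering the coverage of the attacked target, which requires that coverage to be large enough. The excluded case matters: in our Theorem 5, the hard question is whether an uncovered target can be made a best response at all.

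Solving one subproblem per attacked target is due to Conitzer and Sandholm [2006]. Expressing coverage through the attacker's utility is the idea of ORIGAMI [Kiekintveld et al., 2009]. Blocki et al. [2013; 2015] split the range of that utility into intervals to optimize a common punishment rate in audit games. The later paper also treats target-specific punishments, by discretizing the attacked target's coverage. In their models rewards are fixed and punishment costs enter the objective. Our dynamic programs use standard knapsack rounding, in the tradition of Ibarra and Kim [1975].

Later hardness results concern other models. Clanin and Bhattacharya [2022] prove weak NP-hardness of payoff perturbation when the attacker has several resources, where computing the equilibrium is already hard. Shi et al. [2020] prove NP-hardness of budgeted feature deception against an attacker who follows a score function. We know of no earlier hardness result, or improved algorithm, for the problem considered here.

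## 3 Optimizing Payoff with Bounded Cost Ratio

Suppose that $t$ is to be attacked. Lowering a payoff of $t$, or raising a payoff of another target, is useless. So let $\epsilon_j,\delta_j\ge0$ be the sizes of the changes to reward and penalty, upward at $t$ and downward elsewhere. Subproblem $\mathcal P_t$ maximizes $c_t$ over $(c,\epsilon,\delta,M)$ subject to
$$
\begin{aligned}
&U_t=u_t(c_t)+(1-c_t)\epsilon_t+c_t\delta_t\ge M,\\
&U_j=u_j(c_j)-(1-c_j)\epsilon_j-c_j\delta_j\le M &&(j\ne t),\\
&\textstyle\sum_j(\mu_j\epsilon_j+\theta_j\delta_j)\le B,\qquad \sum_jc_j\le r,\\
&\delta_t\le|P_t|,\qquad \epsilon_j\le R_j &&(j\ne t),\\
&0\le c_j\le1,\qquad \epsilon_j,\delta_j\ge0&&(j\in T).
\end{aligned}
$$
The *value* of a feasible point is $P^d_t+c_t(R^d_t-P^d_t)$. The corresponding strategy earns at least this value, and $\mathrm{OPT}$ is the largest value over all subproblems. The feasible set is compact, and lowering $c_t$ within $[0,1]$ preserves feasibility. We call $j$ *manipulated* if $\epsilon_j+\delta_j>0$.

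Let $q_j(M)=(R_j-M)/D_j$, the coverage that solves $u_j(c_j)=M$. At level $M$, target $j$ is

- *idle* if $q_j(M)\le0$;
- *light* if $0<q_j(M)\le1/2$;
- *heavy* if $1/2<q_j(M)\le1$;
- *forced* if $q_j(M)>1$.

The numbers $P_j$, $(R_j+P_j)/2$ and $R_j$ cut the line into at most $3n+1$ intervals, closed on the left and open on the right, on which the classes are constant. We call these intervals *cells*.

Fix a positive integer $K$, a target $t$ and a cell $I$. From each of the light, heavy and forced classes, take the $3K$ targets other than $t$ with smallest $D_j$. Break ties by index, and take all of them if there are fewer. Let $J_K(t,I)$ be the resulting set of at most $9K$ targets.

**Theorem 1.** *Suppose that $\mathcal P_t$ has a feasible point with $c_t=x$, and that one of the following holds:*

*(A) $K(1-x)\ge\kappa$;*

*(B) $K\ge2\kappa$ and $B\le\theta_t|P_t|$.*

*Then it has a feasible point with $c_t=x$, and with $M$ in some cell $I$, such that:*

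1. *Fewer than $K$ targets other than $t$ are manipulated.*
2. *All of them belong to $J_K(t,I)$.*
3. *Every unmanipulated $j\ne t$ has $c_j=\max\{0,q_j(M)\}$.*

*Proof sketch.* Take a point with $c_t=x$ and maximal $M$. Budget $b$ moved to $t$ raises $U_t$ by at least $b/K$. If $K$ other targets were manipulated, a little budget from each would pay for raising $M$. If a manipulated $j$ were outside $J_K(t,I)$, then $2K$ unmanipulated targets of its class would have $D_k\le D_j$. Raising $M$ would release enough coverage from them to replace the budget taken from $j$. The full proof is in Appendix A.1. ∎

This leads to the *reduced subproblem* $\mathcal P^K_{t,I}$. Write $J=J_K(t,I)$, and discard the pair $(t,I)$ if some forced target lies outside $J\cup\{t\}$. Otherwise, restrict $\mathcal P_t$ as follows:

- $M$ lies in the closure $\bar I$ of $I$.
- Targets outside $J\cup\{t\}$ are unmanipulated. They have $c_j=0$ if idle on $I$, and $c_j=q_j(M)$ otherwise.

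These outside targets satisfy their own constraints throughout $\bar I$. They enter the program only through their total coverage, an affine function $Q(M)$. Hence $\mathcal P^K_{t,I}$ has $O(K)$ variables and $O(K)$ constraints of degree at most two, with coefficients of $\mathrm{poly}(N)$ bits.

Every feasible point of $\mathcal P^K_{t,I}$ is feasible in $\mathcal P_t$. Conversely, the point in Theorem 1 is feasible in a reduced subproblem. Its pair is not discarded, since forced targets other than $t$ must be manipulated and therefore lie in $J$.

### 3.1 An Exact Algorithm for Limited Budget

We use the following special case of global optimization over the reals.

**Proposition 1** [Basu, Pollack and Roy, 2006, Section 14.2]. *Let $F\in\mathbb Z[X_1,\dots,X_k]$ have degree at most four, coefficients of at most $\tau$ bits, and a bounded real zero set. In time $2^{O(k)}\mathrm{poly}(\tau)$, one can decide whether this set is empty and, if it is not, find a point in it that maximizes $X_1$. The coordinates are given as rational functions of one real algebraic number, by polynomials of degree $2^{O(k)}$ with coefficients of $\tau2^{O(k)}$ bits.*

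**Theorem 2.** *Suppose that the budget is limited, or that some optimal strategy covers its attacked target with probability at most $1/2$. Then an optimal strategy can be computed in time $2^{O(\kappa)}\mathrm{poly}(N)$.*

*Proof.* Let $K=\lceil2\kappa\rceil$, and apply Theorem 1 to an optimal strategy. Condition (B) holds under the first hypothesis and condition (A) under the second. So one of the $O(n^2)$ problems $\mathcal P^K_{t,I}$ attains $\mathrm{OPT}$.

Write the constraints of such a problem as $g_i\ge0$. Introduce a variable $z_i$ for each, and let $F=\sum_i(g_i-z_i^2)^2$, with denominators cleared. This polynomial has degree at most four and $O(K)$ variables. Its zero set is bounded and projects onto the feasible set. Proposition 1 therefore solves the problem in time $2^{O(\kappa)}\mathrm{poly}(N)$. We return the solution of largest value. Real algebraic numbers can be compared in time polynomial in their degrees and bit lengths, so the comparisons fit in the same bound. ∎

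With equal weights, $K=2$ and each program has variables for at most $19$ targets. Thus the special case of Shi et al. is solvable exactly in polynomial time, and its condition $B\le\min_jR_j$ is unnecessary.

### 3.2 An Approximation Scheme for Arbitrary Budget

It remains to handle attacked targets with coverage above $1/2$. Such a target can give up a small fraction of its coverage to pay for rounding the others. We discretize coverage only, and optimize the payoff changes exactly.

**Lemma 1.** *Suppose that $|J_K(t,I)|+1\le m$. Require $c_j$ to be a multiple of $1/G$ for all $j\in J_K(t,I)\cup\{t\}$, where $G$ is a positive integer. The resulting restriction of $\mathcal P^K_{t,I}$ can be solved exactly with $O(m^3G^3)$ operations on rationals of $\mathrm{poly}(N,\log G)$ bits.*

*Proof sketch.* For fixed coverage, the cheapest manipulation has a cost that is piecewise linear in $M$. Only $O(mG)$ values of $M$ can be breakpoints or endpoints. For each of them, a knapsack dynamic program chooses the coverage. See Appendix A.2. ∎

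**Algorithm 1** (input: the game, the budget and $\eta$)

1. Set $K=\lceil2\kappa\rceil$. Solve every $\mathcal P^K_{t,I}$ exactly, as in Theorem 2.
2. Set $K'=\lceil2\kappa/\eta\rceil$, $m=\min\{n,9K'+1\}$ and $G=4m/\eta$. Solve every $\mathcal P^{K'}_{t,I}$ on the grid of step $1/G$, using Lemma 1.
3. Return the point of largest value found.

**Theorem 3.** *For every budget, Algorithm 1 returns a feasible $(1-\eta)$-approximation in time $2^{O(\kappa)}\mathrm{poly}(N)+\mathrm{poly}(N,1/\eta)$.*

*Proof.* Take an optimal point, with attacked target $t$ and $c_t=x^*$. If $x^*\le1/2$, Step 1 finds an optimum by Theorem 2.

Suppose that $x^*>1/2$, and lower $c_t$ to $x=(1-\eta/2)x^*$. Then $K'(1-x)\ge K'\eta/2\ge\kappa$. By Theorem 1, some $\mathcal P^{K'}_{t,I}$ has a feasible point with $c_t=x$.

At this point, round $c_j$ up to the grid for each $j\in J_{K'}(t,I)$. This adds at most $(m-1)/G$ coverage. Replace $c_t$ by the largest multiple of $1/G$ not exceeding $x-(m-1)/G$. The new coverage of $t$ is at least
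$$x-\frac mG=\Big(1-\frac\eta2\Big)x^*-\frac\eta4\ge(1-\eta)x^*>0 .$$
Keep $\epsilon$, $\delta$ and $M$ fixed. Total coverage has not increased, $U_t$ has not decreased, and no other $U_j$ has increased. The point is therefore feasible, and Step 2 finds a value $V$ with
$$V-p\ge(P^d_t-p)+(1-\eta)x^*(R^d_t-P^d_t)\ge(1-\eta)(\mathrm{OPT}-p).$$

Step 1 takes time $2^{O(\kappa)}\mathrm{poly}(N)$. The dynamic programs in Step 2 take $O(n^2m^6/\eta^3)$ rational operations, which is polynomial for any $\kappa$ because $m\le n$. Finally, we compare the best solutions of the two steps. The best value from Step 2 has $\mathrm{poly}(N,\log(1/\eta))$ bits, so this one comparison also fits in the stated bound. ∎

## 4 Optimizing Payoff with Arbitrary Costs

We now show that a small overspend removes the exponential dependence on $\kappa$, and that under ETH this dependence is otherwise unavoidable.

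### 4.1 Optimal Utility with Slightly More Budget

**Theorem 4.** *For arbitrary positive weights, one can compute in time $\mathrm{poly}(N,1/\eta)$ a rational strategy that uses at most $r$ resources, spends at most $(1+\eta)B$, and earns at least $\mathrm{OPT}$.*

*Proof.* If $B=0$, the game is solved by linear programming. Otherwise let $\beta=\eta B/n$ and $L=n/\eta+n$, so that $L\beta=(1+\eta)B$.

Fix $t$. For each target and each $i\in\{0,\dots,L\}$, define two *options* that cost $i$ units of size $\beta$. The first spends as much of $i\beta$ on the reward as the constraints of $\mathcal P_t$ allow, and the rest on the penalty. The second does the reverse.

For fixed $c_j$, moving $U_j$ as far as possible with budget $i\beta$ is a fractional knapsack problem with two items. One of the two options is thus optimal for it. Take an optimal solution and round each target's spending up to a multiple of $\beta$. This shows that some choice of options, of total cost at most $L$ units, supports the optimal coverage.

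Now fix also the option at $t$ and a trial value $c_t=x$, and put $M=U_t$. An option $(\bar R_j,\bar P_j)$ at another target needs coverage $0$ if $\bar R_j\le M$. It needs $(\bar R_j-M)/(\bar R_j-\bar P_j)$ if $\bar P_j\le M<\bar R_j$, and it is unusable otherwise. A dynamic program over targets and units spent minimizes the total coverage in $O(nL^2)$ operations. This decides whether $x$ is feasible for some choice of options.

For each choice of options, the feasible $x$ form either the empty set or an interval $[0,x']$. Here $x'$ is the optimum of a linear program of polynomial size. By Cramer's rule, its denominator is at most a computable bound $Z=2^{\mathrm{poly}(N,\log(1/\eta))}$, common to all choices. Binary search locates the largest feasible $x$ to within $1/(2Z^2)$, and continued fractions recover it exactly. We return the best result over all $t$ and all options at $t$. ∎

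### 4.2 Lower Bounds

**Theorem 5.** *Fix $\alpha\in(0,1)$. It is NP-hard to distinguish $\mathrm{OPT}-p\ge1$ from $\mathrm{OPT}-p<\alpha$. This holds even if $r=1$, all weights but one equal $1$, $B\le\min_j\{R_j,|P_j|\}$, and the defender's payoffs lie in $\{-1,0,1\}$. Under ETH, no algorithm distinguishes the two cases in time $2^{o(\kappa)}\mathrm{poly}(N)$.*

**Theorem 6.** *Fix $\xi>0$. Given a rational $v$, it is NP-hard to decide whether $\mathrm{OPT}\ge v$. This holds even if $r=1$, all weights equal $1$, and $B\le(1+\xi)\min_j\{R_j,|P_j|\}$.*

*Proof sketch for both theorems.* We reduce from Subset Sum. Each integer becomes a target that can be held to a given utility by coverage or by manipulation, and mixing the two is wasteful. One further target is the one the defender wants attacked. Raising its utility is made expensive by a large weight in Theorem 5, and by high coverage in Theorem 6. See Appendix A.3. ∎

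So, under ETH, the dependence on $\kappa$ in Theorems 2 and 3 is optimal up to the constant in the exponent. Unless P = NP, the budget threshold in Theorem 2 cannot be raised by any constant factor, and Theorem 3 cannot be made exact even for $\kappa=1$.

## A Full Proofs Omitted in Text

### A.1 Proof of Theorem 1

**Raising $U_t$.** We first show that budget $b$ released from other targets can raise $U_t$ by at least $b/K$, with $c_t=x$ unchanged.

Under (A), increase $\epsilon_t$ by $b/\mu_t$. The gain is $(1-x)b/\mu_t\ge b/K$.

Under (B) with $x\le1/2$, condition (A) holds. Under (B) with $x>1/2$, increase $\delta_t$ by $b/\theta_t$. The gain is $xb/\theta_t\ge b/(2\kappa)\ge b/K$. Total spending stays at most $B$, so the new $\delta_t$ satisfies $\theta_t\delta_t\le B\le\theta_t|P_t|$.

Also, all weights are at least $1$. Hence reducing any $\epsilon_j$ or $\delta_j$ by $b$ releases budget at least $b$.

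**Choice of the point and Condition 3.** Among feasible points with $c_t=x$, maximize $M$. Subject to that, minimize $\sum_{j\ne t}(c_j+\epsilon_j+\delta_j)$. Such a point exists by compactness. Let $I$ be the cell containing $M$, and write $q_j=q_j(M)$.

Let $j\ne t$. If $j$ is idle, minimality gives $(c_j,\epsilon_j,\delta_j)=0$. If $j$ is not idle, this triple is nonzero because $R_j>M$. In that case $U_j=M$, since otherwise we could scale the triple down slightly. For non-idle $j$ we therefore have
$$D_j(q_j-c_j)=(1-c_j)\epsilon_j+c_j\delta_j\in[0,\epsilon_j+\delta_j].\tag{1}$$
This proves Condition 3. It also shows that every forced target other than $t$ is manipulated.

**Condition 1.** Suppose that $K$ targets other than $t$ are manipulated. At each of them, reduce a positive one of $\epsilon_j,\delta_j$ by a small $y>0$. Each $U_j$ rises by at most $y$. The released budget is at least $Ky$, and it raises $U_t$ by at least $y$. So $M+y$ is feasible, contradicting maximality.

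**Condition 2.** By Condition 1, there are fewer than $K$ forced targets other than $t$, so all of them lie in $J_K(t,I)$. Suppose that a manipulated $j\ne t$ lies outside $J_K(t,I)$. Then $j$ is light or heavy, and $J_K(t,I)$ contains $3K$ targets $k$ of the same class with $D_k\le D_j$. By Condition 1, we can choose a set $Y$ of $2K$ of them that are unmanipulated. Each $k\in Y$ has $c_k=q_k>0$ and $U_k=M$.

*Case 1: $j$ is light.* We have $M=U_j\le\bar R_j=R_j-\epsilon_j$. Thus $\epsilon_j\le q_jD_j\le D_j/2$. By (1), also $c_j\le q_j\le1/2$. For a sufficiently small $b>0$, make the following changes.

- Reduce a positive one of $\epsilon_j,\delta_j$ by $b$. This raises $U_j$ by at most $b$.
- Increase $c_j$ by $2b/D_j$. The modified reward and penalty of $j$ still differ by at least $D_j/2$, so this restores $U_j\le M$.
- Decrease $c_k$ by $b/(KD_j)$ for each $k\in Y$. This raises $U_k$ by $bD_k/(KD_j)\le b/K$.

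Total coverage is unchanged, and all coverages stay in $[0,1]$. The released budget raises $U_t$ by at least $b/K$. So $M+b/K$ is feasible, a contradiction.

*Case 2: $j$ is heavy.* Let $b=\epsilon_j+\delta_j>0$ and $z=q_j-c_j$. By (1) and $q_j\le1$, we have $0\le z\le\min\{1,b/D_j\}$. Make the following changes.

- Set $\epsilon_j=\delta_j=0$ and $c_j=q_j$. This keeps $U_j=M$.
- Decrease $c_k$ by $z/(2K)$ for each $k\in Y$. This is allowed because $c_k>1/2\ge z/(2K)$. It raises $U_k$ by $zD_k/(2K)\le b/(2K)$.

Again total coverage is unchanged, and the released budget makes $M+b/K$ feasible. This contradiction completes the proof. ∎

### A.2 Proof of Lemma 1

Write $J=J_K(t,I)$. For $j\in J\cup\{t\}$, let $f_j(x,M)$ be the least cost of a pair $(\epsilon_j,\delta_j)$ that satisfies the constraints on target $j$ when $c_j=x$. Set $f_j(x,M)=\infty$ if there is no such pair. This is a fractional knapsack problem with two items, so it is solved in $O(1)$ operations by using the more cost-effective change first.

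For fixed $x$, the function $f_j(x,\cdot)$ is finite on a closed interval, where it is continuous and piecewise linear. A breakpoint or finite endpoint occurs only where manipulation starts to be needed, or where the bounded variable is exhausted before the other is used. These levels are:

- $u_j(x)$ and $u_j(x)-(1-x)R_j=xP_j$, for $j\ne t$;
- $u_t(x)$ and $u_t(x)+x|P_t|=(1-x)R_t$, for $t$.

Let $\mathcal M$ consist of those of the following numbers that lie in $\bar I$:

- the levels above, for all $j\in J\cup\{t\}$ and all grid values $x$;
- the finite endpoints of $I$;
- if $Q$ is not constant, the solutions of $Q(M)=r-s/G$ for $s=0,\dots,mG$.

Then $|\mathcal M|=O(mG)$.

Fix a grid coverage on $J\cup\{t\}$ with total $s/G$. It is feasible exactly when some $M\in\bar I$ satisfies
$$Q(M)\le r-s/G\qquad\text{and}\qquad\sum_{j\in J\cup\{t\}}f_j(c_j,M)\le B .$$
The values $M\in\bar I$ that satisfy the first inequality and make the sum finite form a closed interval. If nonempty, this interval has a finite endpoint, because $I$ does. The sum is nonnegative and piecewise linear on it, so its minimum is attained at a breakpoint or a finite endpoint. All such points belong to $\mathcal M$. It therefore suffices to try each $M\in\mathcal M$.

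Fix $M$ and list $J$ as $j_1,j_2,\dots$. Set $C_0(0)=0$ and $C_0(s)=\infty$ for $s>0$. Compute
$$C_i(s)=\min_{0\le h\le\min\{s,G\}}\big\{C_{i-1}(s-h)+f_{j_i}(h/G,M)\big\},\qquad 0\le s\le mG,$$
where $h$ and $s$ are integers. Then choose the largest grid value $x$ for which some $s$ satisfies
$$x+s/G+Q(M)\le r\qquad\text{and}\qquad C_{|J|}(s)+f_t(x,M)\le B .$$
Backtracking recovers the solution. This takes $O(m^2G^2)$ operations for each $M$. Every finite table entry is a sum of at most $m\le n$ rationals of $\mathrm{poly}(N,\log G)$ bits. ∎

### A.3 Proofs of Theorems 5 and 6

A Subset Sum instance consists of positive integers $a_1,\dots,a_m$ and $S$. It asks whether some subset of the $a_j$ sums to $S$. The problem is NP-hard, and under ETH it has no $2^{o(m)}\mathrm{poly}(N)$-time algorithm. The latter follows from the sparsification lemma [Impagliazzo et al., 2001] and the textbook reduction from 3-SAT, whose number of integers is linear in the number of variables and clauses.

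Fix a constant integer $\ell\ge3$. Delete the integers larger than $S$ and append $\ell$ copies of $2S$. This preserves the answer. Let $m\ge\ell$ denote the new number of integers, and put $W=\sum_ja_j-S$. Then $W\ge(2\ell-1)S$ and $a_j\le2S<W$.

Both games have $r=1$ and targets $0,1,\dots,m$. For parameters $H>0$ and $D\ge W$, each target $j\ge1$ has unit weights and
$$R_j=H+a_j,\qquad P_j=R_j-D,\qquad R^d_j=0,\qquad P^d_j=-1 .$$
Target $0$ has $R^d_0=1$ and $P^d_0=0$. Thus $p=-1$. Let $b_j=|\bar R_j-R_j|+|\bar P_j-P_j|$. All sums below range over $j\ge1$.

**Lemma 2.** *(a) In a yes-instance, one can achieve $U_j=H$ for all $j\ge1$ with $\sum b_j=S$ and $\sum c_j=W/D$.*

*(b) Suppose that $\sum c_j\le W/D$ and that $U_j\le H+y$ for all $j\ge1$, where $y$ is real. Then $\sum b_j+my\ge S$. If in addition $y=0$ and $\sum b_j\le S$, the instance is a yes-instance.*

*Proof.* (a) For $j$ in the subset, lower the reward by $a_j$ and set $c_j=0$. For other $j$, keep the payoffs and set $c_j=a_j/D$.

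(b) Manipulation changes $U_j$ by at most $\max\{c_j,1-c_j\}b_j$. Hence
$$Dc_j+b_j-\min\{c_j,1-c_j\}\,b_j\ge a_j-y.\tag{2}$$
Summing and using $D\sum c_j\le W$ gives
$$\sum b_j+my\ge S+\sum\min\{c_j,1-c_j\}\,b_j\ge S .$$
If $y=0$ and $\sum b_j\le S$, then equality holds throughout, including in (2). So $\sum b_j=S$, and every $j$ satisfies $\min\{c_j,1-c_j\}b_j=0$ and $Dc_j+b_j=a_j$. The last equation gives $c_j<1$. Thus $b_j>0$ implies $c_j=0$ and $b_j=a_j$. The set $\{j:b_j>0\}$ is a solution. ∎

**Proof of Theorem 5.** Choose $\ell$ with $4/(2\ell-1)<\alpha$. Set
$$D=W,\qquad H=B=R_0=S,\qquad P_0=-S,\qquad\mu_0=m+1,\qquad\theta_0=1 .$$
Then $\kappa=m+1$. For $j\ge1$ we have $R_j\ge S$ and $P_j\le3S-5S\le-S$, so $B\le\min_j\{R_j,|P_j|\}$.

In a yes-instance, use Lemma 2(a) and leave target $0$ uncovered and unchanged. It is then a best response, so $\mathrm{OPT}-p\ge1$.

Conversely, suppose that target $0$ is a best response under some feasible strategy, and let $y=|\bar R_0-R_0|$. Every $j\ge1$ has $U_j\le U_0\le\bar R_0\le H+y$, and $\sum c_j\le1=W/D$. Lemma 2(b) and the budget constraint give
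$$\sum b_j+my\ge S\ge\sum b_j+(m+1)y .$$
So $y=0$ and $\sum b_j\le S$, and the instance is a yes-instance.

In a no-instance, the attacked target is therefore some $j\ge1$. Since $\sum c_k\le1<\sum a_k/D$, some $k\ge1$ has $c_k\le a_k/D$. This target has $U_k\ge H-b_k\ge0$. Consequently,
$$0\le U_j\le R_j-Dc_j+b_j\le4S-Wc_j ,$$
and $c_j\le4/(2\ell-1)<\alpha$. The defender's utility is $p+c_j$, so $\mathrm{OPT}-p<\alpha$.

The construction takes polynomial time, and $\kappa$ is at most the original number of integers plus a constant. Both claims follow. ∎

**Proof of Theorem 6.** Choose $\ell\ge3$ with $1/\ell\le\xi$. Give target $0$ unit weights, put $\gamma=1/(m+1)$, and set
$$D=W/\gamma,\quad H=\ell S,\quad B=H+S,\quad R_0=H/\gamma,\quad P_0=-H,\quad v=1-\gamma .$$
We have $D\ge4(2\ell-1)S\ge2H+2S$. So every attacker payoff has magnitude at least $H$, while $B\le(1+\xi)H$.

In a yes-instance, use Lemma 2(a), spend $H$ to make $\bar P_0=0$, and set $c_0=1-\gamma$. The total coverage is $1$ and $U_0=H$. The defender earns $v$.

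Conversely, suppose that she earns at least $v>0$. Then target $0$ is attacked and $c_0\ge1-\gamma$, so $\sum c_j\le\gamma=W/D$. Let $e=|\bar R_0-R_0|$ and $w=-\bar P_0\ge0$. She spends at least $e+H-w$ on target $0$, which leaves $\sum b_j\le S-e+w$. Since $U_0$ is non-increasing in $c_0$,
$$U_0\le\gamma\bar R_0+(1-\gamma)\bar P_0\le H+y,\qquad\text{where } y=\gamma e-(1-\gamma)w .$$
Lemma 2(b) now yields
$$S\le\sum b_j+my\le S-(1-m\gamma)\,e-\big(m(1-\gamma)-1\big)\,w .$$
Both $1-m\gamma$ and $m(1-\gamma)-1$ are positive because $m\ge3$. Hence $e=w=y=0$ and $\sum b_j\le S$. By Lemma 2(b), the instance is a yes-instance. ∎
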